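# Learning to choose $N$ constraints from $O(\log N)$ planning problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-space planning records how every candidate constraint performs on every training instance, and then keeps a small set of constraints for later use. We ask how many training instances it takes to decide which $N$ constraints to keep. For jointly Gaussian scores, the answer is logarithmic in $N$ and independent of the number of candidates. With $O(\delta^{-2}\log(1/\delta)\log N)$ instances, the set that is best for the fitted Gaussian is optimal up to $\delta$ times the Gaussian width of the scores. If the learner may return a larger set, then $(2+o(1))\delta^{-2}\log N$ instances are necessary and sufficient. The main tool is a comparison inequality for Gaussian maxima whose error is nearly linear in the perturbation and which allows singular covariances.

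## 1. Introduction

A task and motion planner runs much faster when it is handed a good constraint, such as a grasp or a base pose. Kim et al. (2018) learn such constraints from a *score matrix*, which has one row per training instance and one column per constraint. Their algorithm BOX fits a Gaussian to the rows and uses it to decide what to try on a new instance. They also shrink the set of constraints, keeping a few that together cover the training instances.

Each row costs one planner call per candidate, so rows are expensive. This raises a question that the construction leaves open: **how many rows are needed to choose a nearly optimal set of $N$ constraints?**

One would expect at least $N$. A typical member of the set is the best choice on a $1/N$ fraction of instances, so with far fewer rows most members are never seen to win. A fitted Gaussian, however, also predicts events that have not been observed. The difficulty is that its covariance has low rank, and that a large pool contains many constraints whose fitted variance far exceeds their true variance. An optimizer will seek these out.

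We show that the harm is small. Our contributions are the following.

- With $n$ rows, the fitted Gaussian evaluates all sets of size $N$ simultaneously, with error nearly $\sqrt{\log N/n}$ in units of the Gaussian width (Theorem 1). There is no assumption on the means, the rank, the conditioning or the size of the pool.
- We prove the Gaussian comparison inequality behind this bound, and show that it is tight up to a constant (Lemma 2).
- We determine the required number of rows, including the leading constant, for learners whose output size does not grow with the pool (Theorems 4 and 5).

## 2. Related work

Choosing a set of constraints is a form of portfolio selection. Balcan et al. (2021) give distribution-free sample bounds for portfolios. These grow essentially linearly with the portfolio size, which is unavoidable in their setting. Zhou et al. (2025) study the same objective as ours for Gaussian and sub-Gaussian rewards. They keep the optimal action of each sampled instance, so they need at least as many instances as actions kept. Wang et al. (2018) analyze BOX-like search with an estimated prior, but not the choice of the set.

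De et al. (2024) and Nadimpalli (2026) approximate the supremum of a known Gaussian process by a small subprocess with added shifts. In our problem the process is unknown, and scores cannot be shifted.

Standard tools give the following errors for a fitted Gaussian on $m$ candidates, with variances at most $\sigma^2$ and Gaussian width $w$.

- Chatterjee's (2005) quantitative Sudakov–Fernique inequality gives $O(\sigma(\log m/n)^{1/4}\sqrt{\log N})$.
- The Johnson–Lindenstrauss lemma combined with Sudakov–Fernique gives $O(w\sqrt{\log m/n})$.

Chernozhukov et al. (2023) obtain nearly $n^{-1/2}$ rates for the law of a maximum, but need a well-conditioned covariance and pay powers of the logarithm of the dimension. We know of no earlier bound that is both logarithmic in $N$ and free of $m$. The closest analogue is the theorem of Makarychev et al. (2019) that $k$-means costs survive projection to $O(\delta^{-2}\log(k/\delta))$ dimensions.

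Our comparison proof starts from the smooth-maximum interpolation used by Chatterjee. It then treats the averaged Hessian as a Markov generator and applies a square-function decomposition in the style of Stein (1970). Resolvents of Markov chains play a related role in Ball's (1992) work on Lipschitz extension.

## 3. Problem Formulation

Let $\Theta$ be a pool of $m$ constraints, fixed independently of the training instances. The score vector of a random instance $\omega$ has an unknown law $\mathcal N(\mu,\Sigma)$. We may therefore write
$$J(\omega,\theta)=\mu_\theta+\langle x_\theta,g\rangle,\qquad g\sim\mathcal N(0,I_d),$$
with unknown vectors $x_\theta$. The *value* of a nonempty set $L\subseteq\Theta$, and the best value at size $N$, are
$$V(L)=\mathbb E\max_{\theta\in L}J(\omega,\theta),\qquad V_N^*=\max_{|L|\le N}V(L).$$
The maximum inside $V(L)$ is the benchmark against which the regret of BOX is measured when it runs on $L$.

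A *learner* sees a score matrix $\mathbf D$ with $n$ independent rows and returns a nonempty set $L$, possibly at random. Its *loss* is $V_N^*-\mathbb E V(L)$. We measure loss in units of the Gaussian width
$$w=\mathbb E\max_{\theta\in\Theta}\langle x_\theta,g\rangle .$$
When all means are equal, $w$ is exactly the gain from always using the best constraint instead of a fixed one.

Throughout, $N\ge2$ and $\gamma=\sqrt{2\log N}$. The Euclidean norm is $|\cdot|$, and $C$ denotes absolute constants.

### 3.1 Choosing a set with the fitted Gaussian

Let $\hat\mu$ and $\hat\Sigma$ be the sample mean and unbiased sample covariance of the rows, as in BOX. Let $\hat V(L)$ be the value of $L$ under $\mathcal N(\hat\mu,\hat\Sigma)$.

**Algorithm 1: FITSET$(\mathbf D,N)$**

1. Compute $\hat\mu$ and $\hat\Sigma$.
2. Return a maximizer of $\hat V(L)$ over $|L|\le N$.

One can estimate $\hat V$ by simulation, without calling the planner. Section 5 gives a greedy alternative to the exact maximization.

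### 3.2 Illustrative examples

The two examples here are for intuition and are not used in the proofs.

First, take $N^2$ independent centered scores. An unknown $N$ of them have standard deviation $1$, and the rest have standard deviation $1/2$. Both $V_N^*$ and $w$ are about $\gamma$. A rule that keeps one constraint per row has value at most $\sqrt{2\log n}$, so it needs polynomially many rows in $N$. Sample variances identify the right columns from $O(\log N)$ rows.

Second, take $m$ independent centered scores of variance $1/(2\log m)$, and let $m\to\infty$. The width tends to $1$, while every set of size $N$ has value tending to $0$. Yet the pool contains columns of length about $1$ in every direction of $\mathbb R^n$. Their fitted standard deviation is about $1/\sqrt n$, so $N$ of them can have fitted value about $\gamma/\sqrt n$. Our main theorem says that no Gaussian pool is much more deceptive than this one.

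## 4. Theoretical analysis of FITSET

### Theoretical results

**Theorem 1.** *Let $n\ge2\log N$ and $\varepsilon=\sqrt{2\log N/n}$. For every finite pool and every $\mu,\Sigma$, both*
$$\mathbb E\max_{|L|\le N}\big(\hat V(L)-V(L)\big)\quad\text{and}\quad\mathbb E\max_{|L|\le N}\big(V(L)-\hat V(L)\big)$$
*are at most $Cw\,\varepsilon\sqrt{\log(e/\varepsilon)}$. The loss of FITSET obeys a bound of the same form.*

For $\delta\le1/2$, a loss of $\delta w$ is thus reached with $O(\delta^{-2}\log(1/\delta)\log N)$ rows.

The proof has two steps. A known result on random matrices shows that the fitted standard deviation of every contrast $\sum_\theta v_\theta J(\omega,\theta)$ is correct to within about $w\|v\|_1/\sqrt n$. The next lemma converts this additive accuracy into accuracy of expected maxima. Define
$$\Psi(a,W)=a\Big(14+10\sqrt{\log(1+W/a)}\Big),\qquad \Psi(0,W)=0 .$$

**Lemma 2 (comparison inequality).** *Let $X_i=\mu_i+\langle x_i,g\rangle$ and $Y_i=\mu_i+\langle y_i,g'\rangle$ for $i\le N$, where $g,g'$ are standard Gaussian vectors. Suppose that $\mathbb E\max_i\langle x_i,g\rangle\le W$ and that, for some $b\ge0$,*
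$$\Big|\sum_i v_iy_i\Big|\le\Big|\sum_i v_ix_i\Big|+b\|v\|_1\qquad\text{whenever }\sum_iv_i=0. \tag{1}$$
*Then $\mathbb E\max_iY_i\le\mathbb E\max_iX_i+\Psi(b\gamma,W)$.*

Applying Chatterjee's inequality to (1) gives an error of order $\sqrt b$ as $b\to0$. Lemma 2 gives order $b\sqrt{\log(1/b)}$. The gain comes from using (1) on contrasts that involve many constraints.

The logarithm in Lemma 2 cannot be removed. Index $N=2^k$ variables by $\sigma\in\{\pm1\}^k$, take zero means, put $r_l=2^lb$, and let
$$x_\sigma=(r_l\sigma_l)_{l\le k},\qquad y_\sigma=((r_l+b/6)\sigma_l)_{l\le k}.$$
For $\|v\|_1=1$, write $c_l=\sum_\sigma v_\sigma\sigma_l\in[-1,1]$ and $s=|\sum_\sigma v_\sigma x_\sigma|$. Then
$$\Big|\sum_\sigma v_\sigma y_\sigma\Big|^2-s^2\le\frac b2\sum_lr_lc_l^2\le\frac b2\sum_l\min\{r_l,s^2/r_l\}\le2bs,$$
so (1) holds. The expected maxima differ by $\sqrt{2/\pi}\,bk/6$. With $W=2^{k+1}b$, the bound in the lemma is $O(bk)$.

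Appendix A proves Lemma 2 and Theorem 1.

## 5. Constructing a larger set

Allowing more than $N$ constraints helps in two ways. The first is computational. Start from the constraint with the largest empirical mean, and repeatedly add the constraint that increases $\hat V$ the most.

**Corollary 3.** *Let $\delta\in(0,1)$ and $N'=1+\lceil N\log(1/\delta)\rceil$, and suppose that $\varepsilon'=\sqrt{2\log N'/n}\le1$. The greedy set of size $\min\{N',m\}$ has loss at most $\delta w+Cw\varepsilon'\sqrt{\log(e/\varepsilon')}$ relative to $V_N^*$.*

The second benefit is statistical. The following algorithm forms affine combinations of the rows and keeps the best column of each. Negative weights let it imitate instances far more extreme than those observed.

**Algorithm 2: EXTRAPOLATE$(\mathbf D,\eta)$**

1. Let $U$ be an $\eta$-net of the unit sphere of $\{u\in\mathbb R^n:\sum_ju_j=0\}$, with $|U|\le(3/\eta)^{n-1}$.
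2. For each $u\in U$ and $r\in n^{-2}\mathbb Z\cap[-n,n]$, set $\alpha=\mathbf 1/n+ru$ and select a maximizer of $\sum_j\alpha_j\mathbf D_{j\theta}$ over $\theta$.
3. Return all selected constraints.

**Theorem 4.** *Let $n\ge\max\{4,2\log N\}$ and $\eta\in(0,1]$. EXTRAPOLATE returns at most $n^3(3/\eta)^n$ constraints, and its loss is at most*
$$\Big(1+\eta^2+\frac C{\sqrt n}\Big)\,w\,\sqrt{\frac{1+2\log N}{n-3}} .$$

For fixed $\eta$ and a fixed target accuracy, $n=O(\log N)$, so the returned set has size polynomial in $N$. Both proofs are in Appendix B.

## 6. Lower bound

Returning the whole pool has no loss, so a lower bound must limit the output size. Call a learner *bounded* if it returns at most $K$ constraints, where $K$ may depend arbitrarily on $n$ and $N$ but not on $m$. All the learners above are bounded.

Let $a_N$ be the expected maximum of $N$ independent standard Gaussians. Recall that $a_N/\gamma\to1$.

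**Theorem 5.** *For every $N\ge2$, $n\ge1$ and bounded learner, there is a centered Gaussian pool with $w>0$ on which the loss is at least*
$$w\,\frac{a_N-N^{-3}}{\sqrt n+2\gamma+1}.$$

The proof, in Appendix C, hides $N$ useful constraints in the second example of Section 3.2. Solving the bounds of Theorems 4 and 5 for $n$, with $\eta\to0$, gives the answer to our question.

**Corollary 6.** *As $N\to\infty$ and $\delta\to0$, the least number of rows with which some bounded learner has loss at most $\delta w$ on every Gaussian pool is*
$$(2+o(1))\,\frac{\log N}{\delta^2}.$$

## 7. Discussion and future work

Under the Gaussian model of BOX, the number of constraints that can be chosen well is exponential in the number of training instances. Two limitations remain.

### 7.1 Sets of size at most $N$

When the output must have size at most $N$, our upper and lower bounds on $n$ differ by a factor of order $\log(1/\delta)$. We do not know whether this factor is needed. The example after Lemma 2 shows that it cannot be removed by improving that lemma alone.

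### 7.2 Non-Gaussian scores

Some distributional assumption is essential. Suppose that there are $N$ equally likely types of instance, each solved by a single constraint hidden in a huge pool. Then $N/2$ rows reveal at most half of the useful constraints. Planning scores often have an atom at infeasibility, and we have not tested how much of the logarithmic behavior survives on such data.

## Appendix A: Proofs in Section 4

We use two known facts. The first is a standard entropy bound.

**Lemma 7.** *Let $q_1(g),\dots,q_N(g)\ge0$ sum to one, with $p_i=\mathbb Eq_i(g)>0$. Put $c_i=\mathbb E[q_i(g)g]/p_i$. Then $\sum_ip_i|c_i|^2\le\gamma^2$.*

*Proof.* Jensen's inequality under the density $q_i/p_i$ gives
$$e^{|c_i|^2}\le\mathbb E\big[q_ie^{\langle c_i,g\rangle}\big]/p_i\le e^{|c_i|^2/2}/p_i .$$
Hence $|c_i|^2\le2\log(1/p_i)$, and the entropy of $p$ is at most $\log N$. ∎

**Lemma 8 (matrix deviation inequality; Liaw et al., 2017).** *There is an absolute constant $C_0\ge1$ such that, for every bounded $T\subset\mathbb R^d$ and a $k\times d$ matrix $G$ of independent standard Gaussians,*
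$$\mathbb E\sup_{x\in T}\big||Gx|-\sqrt k\,|x|\big|\le C_0\,\mathbb E\sup_{x\in T}|\langle x,g\rangle| .$$

*Proof (Lemma 2).* By continuity we may assume $b,W>0$. Take $g$ and $g'$ independent.

**Step 1: interpolation.** For $\beta>0$, let $F(z)=\beta^{-1}\log\sum_ie^{\beta z_i}$. Then $\max z\le F(z)\le\max z+\gamma^2/(2\beta)$. Define
$$Z_i(s)=\mu_i+\sqrt{1-s}\,\langle x_i,g\rangle+\sqrt s\,\langle y_i,g'\rangle,\qquad\varphi(s)=\mathbb EF(Z(s)).$$
Fix $s\in(0,1)$. Let $q=\nabla F(Z(s))$, which is a positive probability vector, and let
$$H=\mathbb E\nabla^2F(Z(s))=\beta\,\mathbb E[\operatorname{diag}(q)-qq^{\mathsf T}].$$
For a family of vectors $f=(f_i)$, write $\mathcal E(f)=\sum_{i,j}H_{ij}\langle f_i,f_j\rangle$. Gaussian integration by parts gives
$$\varphi'(s)=\tfrac12\big(\mathcal E(y)-\mathcal E(x)\big). \tag{2}$$

**Step 2: a Markov generator.** Put $p_i=\mathbb Eq_i$, $Q_{ij}=\mathbb E[q_iq_j]/p_i$ and $A=\beta(I-Q)$. The matrix $Q$ is stochastic, and $H_{ij}=p_iA_{ij}$. Thus $A$ is self-adjoint and positive semi-definite for the norm $\|f\|^2=\sum_ip_i|f_i|^2$, and its quadratic form is $\mathcal E$.

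Another integration by parts gives
$$\mathbb E[q_ig]=\sqrt{1-s}\;p_i\,(Ax)_i .$$
Lemma 7, applied to $\mathbb E[q_i\mid g]$, now yields the first bound below. Taking the inner product with $x_i$ and summing over $i$ yields the second:
$$\sqrt{1-s}\,\|Ax\|\le\gamma,\qquad\sqrt{1-s}\;\mathcal E(x)=\mathbb E\sum_iq_i\langle x_i,g\rangle\le W. \tag{3}$$

**Step 3: decomposition into contrasts.** For $t>0$ and $\lambda\ge0$, let $\psi_t(\lambda)=(t\lambda/(1+t\lambda))^2$. We have
$$\int_0^\infty\frac{u^2\,du}{(1+u)^4}=\frac13,\qquad\int_0^\infty\frac{u\,du}{(1+u)^4}=\frac16 .$$
Substituting $u=t\lambda$ and using the spectral theorem gives
$$\int_0^\infty\|\psi_t(A)f\|^2\frac{dt}{t^2}=\frac{\mathcal E(f)}3,\qquad\int_0^\infty\|\psi_t(A)f\|^2\frac{dt}{t^3}=\frac{\|Af\|^2}6 . \tag{4}$$

Let $\kappa=t\beta/(1+t\beta)$. The Neumann series shows that
$$I-(I+tA)^{-1}=\kappa(I-Q'),\qquad Q'=(1-\kappa)\sum_{k\ge1}\kappa^{k-1}Q^k,$$
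and $Q'$ is stochastic. So $\psi_t(A)=\kappa^2(I-Q')^2$. Each row of this matrix sums to zero and has $\ell_1$ norm at most $4\kappa^2=4\psi_t(\beta)$. Applying (1) to every row, and then the triangle inequality, we obtain
$$\|\psi_t(A)y\|\le\|\psi_t(A)x\|+4b\,\psi_t(\beta).$$
Square this and integrate against $3\,dt/t^2$. By (4),
$$\mathcal E(y)-\mathcal E(x)\le16b^2\beta+24bR,\qquad R=\int_0^\infty\psi_t(\beta)\,\|\psi_t(A)x\|\,\frac{dt}{t^2}. \tag{5}$$

**Step 4: the cross term.** Split $R$ at $t_0=W/\gamma^2$. Since $\psi_t(\beta)^2\le t\beta/(1+t\beta)\le1$,
$$\int_0^{t_0}\psi_t(\beta)^2\frac{dt}t\le\log(1+\beta t_0),\qquad\int_{t_0}^\infty\psi_t(\beta)^2\frac{dt}{t^2}\le\frac1{t_0}.$$
Apply Cauchy–Schwarz, using the second identity in (4) below $t_0$ and the first above it. Together with (3), this gives
$$R\le\frac{\|Ax\|}{\sqrt6}\sqrt{\log(1+\beta t_0)}+\sqrt{\frac{\mathcal E(x)}{3t_0}}\le\frac{\gamma\sqrt{\log(1+\beta t_0)}}{\sqrt6\,(1-s)^{1/2}}+\frac{\gamma}{\sqrt3\,(1-s)^{1/4}} .$$
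Insert this in (5) and (2), and integrate over $s$:
$$\mathbb E\max Y-\mathbb E\max X\le\frac{\gamma^2}{2\beta}+8b^2\beta+\frac{16}{\sqrt3}b\gamma+\frac{24}{\sqrt6}b\gamma\sqrt{\log(1+\beta t_0)} .$$
Choose $\beta=\gamma/(4b)$. The first two terms then sum to $4b\gamma$, and $\beta t_0\le W/(b\gamma)$. Finally, $4+16/\sqrt3<14$ and $24/\sqrt6<10$. ∎

*Proof (Theorem 1).* Let $g_1,\dots,g_n$ generate the rows. Projecting them onto an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^n$ gives an $(n-1)\times d$ standard Gaussian matrix $G$ such that
$$\hat\Sigma_{\theta\theta'}=\langle\hat x_\theta,\hat x_{\theta'}\rangle,\qquad\hat x_\theta=Gx_\theta/\sqrt{n-1}.$$
Let $T=\{\sum_\theta v_\theta x_\theta:\sum_\theta v_\theta=0,\ \|v\|_1\le1\}$. The supremum of $|\langle x,g\rangle|$ over $T$ is half the range of the numbers $\langle x_\theta,g\rangle$, so its expectation is $w$. By Lemma 8,
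$$b:=\sup_{x\in T}\Big|\frac{|Gx|}{\sqrt{n-1}}-|x|\Big|\qquad\text{satisfies}\qquad\gamma\,\mathbb Eb\le2C_0w\varepsilon .$$

Let $\hat w=\mathbb E_\xi\max_\theta\langle\hat x_\theta,\xi\rangle$ be the fitted width, where $\xi\sim\mathcal N(0,I_{n-1})$. Given $\xi$, the vector $G^{\mathsf T}\xi$ is distributed as $|\xi|g$. Hence $\mathbb E\hat w\le w$.

Let $\tilde V$ denote value under $\mathcal N(\mu,\hat\Sigma)$. For each realization of $G$, condition (1) holds in both directions on every subset of the pool. Lemma 2 therefore gives, for all $|L|\le N$ at once,
$$\tilde V(L)-V(L)\le\Psi(b\gamma,w),\qquad V(L)-\tilde V(L)\le\Psi(b\gamma,\hat w).$$
Sets with fewer than $N$ elements are covered by repeating an element.

The function $\Psi$ is the perspective of a nonnegative, increasing, concave function. It is therefore jointly concave and nondecreasing in each argument. By Jensen's inequality, both right-hand sides have expectation at most
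$$\Psi(2C_0w\varepsilon,w)\le Cw\varepsilon\sqrt{\log(e/\varepsilon)}.$$

Next, $\hat V-\tilde V\le\max_\theta(\hat\mu_\theta-\mu_\theta)$ and $\tilde V-\hat V\le\max_\theta(\mu_\theta-\hat\mu_\theta)$. Each maximum has expectation $w/\sqrt n\le w\varepsilon$. This proves the two uniform bounds.

Finally, let $L^*$ attain $V_N^*$ and let $\hat L$ be the output of FITSET. Since $\hat V(\hat L)\ge\hat V(L^*)$,
$$V(L^*)-V(\hat L)\le\big(V(L^*)-\hat V(L^*)\big)+\big(\hat V(\hat L)-V(\hat L)\big).$$
Taking expectations bounds the loss. ∎

## Appendix B: Proofs in Section 5

*Proof (Corollary 3).* Let $\theta_0$ maximize $\hat\mu$. The function $f(S)=\hat V(S\cup\{\theta_0\})-\hat\mu_{\theta_0}$ is monotone and submodular, with $f(\emptyset)=0$ and $f\le\hat w$. After $k$ greedy steps, $f$ is at least $(1-e^{-k/N})f(L^*)$ (Nemhauser et al., 1978). The output therefore satisfies $\hat V(L)\ge\hat V(L^*)-\delta\hat w$. Now use $\mathbb E\hat w\le w$ and Theorem 1 at size $N'$. ∎

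*Proof (Theorem 4).* There are $2n^3+1$ radii, which gives the size bound.

Write $J_\theta(z)=\mu_\theta+\langle x_\theta,z\rangle$. Partition $\mathbb R^d$ according to which member $\theta_i$ of an optimal set $L^*$ scores highest, breaking ties in a fixed order and discarding null cells. Let $p_i$ and $c_i$ be the Gaussian mass and centroid of cell $i$. Scores are affine, so for any choice of $\theta_i'$ from the output $L$,
$$V_N^*-V(L)\le\sum_ip_i\big(J_{\theta_i}(c_i)-J_{\theta_i'}(c_i)\big). \tag{6}$$
By Lemma 7, $\sum_ip_i|c_i|^2\le\gamma^2$.

Fix a cell and write $c_i=|c_i|\nu$ with $|\nu|=1$. Decompose the training vectors as $g_j=z_j\nu+g_j^\perp$. Let $\bar z$ be the mean of the $z_j$, and let $S=\sum_j(z_j-\bar z)^2$. Then $\bar z\sim\mathcal N(0,1/n)$ and $S\sim\chi^2_{n-1}$ are independent, and $\mathbb E[1/S]=1/(n-3)$.

Choose $u\in U$ within $\eta$ of $(z-\bar z\mathbf 1)/\sqrt S$. Then
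$$\sqrt S\ge\langle u,z\rangle\ge(1-\eta^2/2)\sqrt S\ge\sqrt S/(1+\eta^2).$$
Put $r_*=(|c_i|-\bar z)/\langle u,z\rangle$. Among the grid points between $0$ and $r_*$, let $r$ be the closest to $r_*$. Thus $|r|\le|r_*|$ and $|r-r_*|\le n^{-2}+r_*^2/n$.

The weights $\alpha=\mathbf 1/n+ru$ depend only on $z$ and sum to one. The combined row is $J_\theta(c_i+\Delta)$, where
$$\Delta=(r-r_*)\langle u,z\rangle\,\nu+\sum_j\alpha_jg_j^\perp .$$
Let $\theta_i'$ be the constraint selected for these weights. Its optimality gives
$$J_{\theta_i}(c_i)-J_{\theta_i'}(c_i)\le\max_\theta\langle x_\theta-x_{\theta_i},\Delta\rangle .$$

Given $z$, the second part of $\Delta$ is $|\alpha|$ times a projected standard Gaussian. By Jensen's inequality, projection does not increase the width. Also $|x_\theta-x_{\theta'}|\le\sqrt{2\pi}\,w$, because the width of this pair is $|x_\theta-x_{\theta'}|/\sqrt{2\pi}$. The conditional expectation of the last maximum is therefore at most
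$$w|\alpha|+\sqrt{2\pi}\,w\sqrt S\,\big(n^{-2}+r_*^2/n\big). \tag{7}$$

Let $\Lambda=\sqrt{(1+\gamma^2)/(n-3)}$. Since $|\alpha|^2=1/n+r^2$,
$$\mathbb E|\alpha|^2\le(1+\eta^2)^2\Big(\frac1n+\frac{|c_i|^2+1/n}{n-3}\Big)\le(1+\eta^2)^2\,\frac{1+|c_i|^2}{n-3}.$$
By Cauchy–Schwarz over the data and the cells, the first term of (7) contributes at most $(1+\eta^2)w\Lambda$ to the expectation of (6).

For the second term, use $r_*^2\le4(|c_i|-\bar z)^2/S$ and $\gamma^2\le n$. It contributes at most
$$\sqrt{2\pi}\,w\Big(n^{-3/2}+\frac{4(1+\gamma^2)}{n\sqrt{n-3}}\Big)\le\frac{Cw\Lambda}{\sqrt n}.$$
Adding the two contributions proves the theorem. ∎

## Appendix C: Proof in Section 6

*Proof (Theorem 5).* Fix $N$, $n$ and the output bound $K$. All limits are taken as an integer $M\to\infty$. Put $t=\sqrt n+2\gamma$ and $\tau=t/\sqrt{2\log M}$.

**The pool.** Let $\Theta=[N]\times[M]$. Draw hidden indices $j_1,\dots,j_N$ independently and uniformly from $[M]$, once for all instances. The scores are
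$$J(\omega,(i,j))=\tau h_{ij}+\zeta_i\,\mathbf 1\{j=j_i\},$$
where $h_{ij}$ and $\zeta_i$ are independent standard Gaussians, redrawn for each instance. Neither $w$ nor $V_N^*$ depends on the hidden indices. Keeping the hidden constraints shows that $V_N^*\ge a_N$.

Both $\tau\max_{i,j}h_{ij}\to t$ and $\tau\max_i|h_{ij_i}|\to0$ hold in $L^1$. Hence
$$\limsup w\le\mathbb E\max\{t,\max_i\zeta_i\}\le t+Ne^{-t^2/2}\le t+1. \tag{8}$$
If the output $L$ contains $B$ hidden constraints, then
$$V(L)\le\tau\sqrt{2\log K}+B/\sqrt{2\pi}. \tag{9}$$

**The hidden constraints are rarely found.** Fix $i$, and let $z\in\mathbb R^n$ list the training values of $\zeta_i$. Condition on $z$, on the columns of the other groups, and on the learner's randomness. Group $i$ then consists of $M$ independent $\mathcal N(0,\tau^2I_n)$ columns, of which a uniformly random one has been shifted by $z$.

Let $\pi_j$ be the probability that the learner keeps $(i,j)$ when no column of the group is shifted. Then $\sum_j\pi_j\le K$. By the Neyman–Pearson lemma, the probability of keeping $(i,j)$ when it is the shifted column is at most
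$$\Phi\big(\Phi^{-1}(\pi_j)+|z|/\tau\big),$$
where $\Phi$ is the standard normal distribution function.

All but at most $M/\log M$ indices have $\pi_j\le K\log M/M$. For those indices,
$$\Phi^{-1}(\pi_j)+|z|/\tau\le\big(-1+o(1)+|z|/t\big)\sqrt{2\log M}.$$
So if $|z|<t$, the conditional probability of keeping $(i,j_i)$ tends to zero. The bound depends only on $|z|$, $t$, $K$ and $M$.

Gaussian concentration gives $\Pr(|z|\ge t)\le e^{-2\gamma^2}=N^{-4}$. By dominated convergence and a sum over $i$, we get $\limsup\mathbb EB\le N^{-3}$.

**Conclusion.** By (9), the loss averaged over the hidden indices has limit inferior at least
$$a_N-N^{-3}/\sqrt{2\pi}>a_N-N^{-3}>0 .$$
Together with (8), this shows that for large $M$ the average loss is at least $w(a_N-N^{-3})/(t+1)$. Some fixed choice of hidden indices has at least this loss, and that choice defines a centered Gaussian pool. ∎
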